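\documentclass[12pt]{llncs}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\Oh}[1]{\ensuremath{\mathcal{O}\!\left({#1}\right)}}
\newtheorem{open}{Open Problem}

\begin{document}

\title{How Many Passes over Read/Write Streams\\Does Randomized Compression Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study compression with read/write streams when decoding may fail with small probability. Suppose the encoder is told only that its $n$-bit input belongs to some set of $2^h$ strings, and must output $h+r$ bits; the decoder knows the set, shares the encoder's random bits and has unlimited time. For error probability $1/3$, $h\le n/2$, $16\log n\le r\le h/16$ and memory between a sufficiently large multiple of $\log n$ and $\sqrt h$ bits, we show that $\Theta(\log\min(h,n/h)+\log\log(h/r))$ passes are sufficient with two streams and necessary with any constant number of streams. With one stream, the product of the memory and passes must be $\Omega(h)$. We then show that, for any fixed alphabet size $\sigma$ and $\epsilon>0$, constantly many passes over two streams and polylogarithmic memory suffice to store a string $s$, with high probability, in $nH_k(s)+\epsilon n$ bits for all $k$ with $\sigma^k\le n/\log^6 n$. This needs neither a target length nor shared randomness, decoding takes polynomial time, and it is impossible with polylogarithmic memory and passes over one stream.
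\end{abstract}

\section{Introduction} \label{sec:introduction}

The redundancy in a large file often lies between parts that are far apart, and it is hard to bring those parts together when we can access the file only sequentially. In Grohe and Schweikardt's model of read/write streams~\cite{GS05}, an algorithm has a small memory and a few tapes, and pays for each pass it makes over them. Gagie~\cite{Gag12} began the study of compression in this model. He showed that, with polylogarithmic memory and passes over one stream, a lossless compressor must output $\Omega(n)$ bits even for some very repetitive strings of length $n$. On the other hand, he obtained bounds in terms of high-order empirical entropy by computing the Burrows-Wheeler Transform, using $\Oh{\log^2 n}$ passes over two streams or $\Oh{\log n}$ passes over a constant number. Gagie and Gawrychowski~\cite{GG10} computed the LZ77 parse and small grammars, also with $\Oh{\log n}$ passes. None of these algorithms makes fewer passes than are needed to sort.

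It is natural to wonder whether a compressor must bring repetitions together in order to profit from them. A hash function does not: it leaves the search to the decoder, at the price of a small probability of error. In this paper we ask how much compression each pass can buy if we are willing to pay that price. We do not know of earlier work on this question.

Call an encoder \emph{$(h,r,\delta)$-blind} if it maps $n$-bit strings to $(h+r)$-bit strings and, for every set $S$ of at most $2^h$ inputs, there is a decoder that recovers each $s\in S$ with probability at least $1-\delta$. This is essentially Bauwens and Zimand's notion of an invertible function~\cite{BZ23}. Since $S$ can be the set of strings that any given lossless compressor stores in fewer than $h$ bits, one blind encoder competes with all compressors at once. However, it must be told $h$, and its decoders may be very slow.

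In Section~\ref{sec:blind} we give a blind encoder that uses two streams, logarithmic memory and random bits shared with the decoder. When $h/n$ and $\delta$ are constant, it achieves redundancy $r=\epsilon n$ with $\Oh{\log\log(1/\epsilon)}$ passes, and $r=\Oh{\log n}$ with $\Oh{\log\log n}$ passes. With polylogarithmic memory and $r\ge n/\log^{\mathcal O(1)}n$, the random bits need not be shared. In Section~\ref{sec:lower} we prove that, in the range of parameters given in the abstract, our bounds on the passes are optimal up to a constant factor for any constant number of streams. At a constant rate, therefore, the best redundancy falls doubly exponentially with the number of passes. In Section~\ref{sec:entropy} we turn to empirical entropy, for which we give a constant-pass encoder that has redundancy $\epsilon n$, chooses its own output length and has a polynomial-time decoder. For both problems we show that allowing errors does not make one stream sufficient. Our results do not replace the bounds of~\cite{Gag12,GG10}, which allow no errors and are stronger than those of Section~\ref{sec:entropy} when the entropy is very low.

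The closest work in technique is that of Papakonstantinou, Woodruff and Yang~\cite{PWY16}, who extract randomness with two streams, random cyclic shifts and $\Oh{\log\log n}$ passes, and who also prove lower bounds for streaming extractors. We use random shifts too, but an extractor may discard much of its input's entropy, whereas we must keep all of it. Sparse hash functions have been used for universal coding~\cite{MM10} and for extraction~\cite{BG13}, with access patterns that are not sequential. To obtain sequential ones we use Bourgain and Yehudayoff's monotone expanders~\cite{BY13}, whose connection to computation on tapes was explained by Dvir and Wigderson~\cite{DW10}.

We use the following model. A machine has $t=\Oh1$ streams over a fixed alphabet, $m\ge\log n$ bits of memory and a write-only output. The first stream initially holds the input. Each head rests between two cells. In one step, the memory may direct one head to cross an adjacent cell, reading and possibly overwriting it; the memory is then updated and a bit may be output. (We can simulate a head that rests on a cell by keeping that cell's symbol in memory.) The number $p$ of passes is one more than the number of head reversals, and the machine must always halt within its bounds.

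Random bits come from a read-only table addressed from the memory. The coins are \emph{public} if the decoder sees the table and \emph{private} otherwise, and decoders may toss coins of their own. Our private-coin algorithms keep in memory any random bit they use twice. We treat random choices from ranges of polynomial size as exactly uniform, since making them with $\Oh{\log n}$ bits each changes our probabilities by less than $1/n^3$. Our algorithms are uniform, but our lower bounds allow arbitrary transition functions. Logarithms are binary and $n$ is assumed to be sufficiently large.

\section{Blind compression} \label{sec:blind}

Our encoder breaks $s$ into blocks and outputs a sequence of \emph{checks}, each a random linear function of a few blocks. A single pass can send blocks to checks only in an order-preserving way. With two streams, however, a few passes can apply exponentially many order-preserving maps, by the familiar method of repeated doubling.

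\begin{lemma} \label{lem:sums}
Suppose the input consists of records $x_1,\ldots,x_N$, that $\varphi_1,\ldots,\varphi_K$ are non-decreasing partial maps from $\{1,\ldots,N\}$ to $\{1,\ldots,M\}$, and that each $f_{d,i}$ maps a record to $L$ bits. With two streams and $\Oh{\log 2K}$ passes, we can compute
\[y_j=\bigoplus_{(d,i)\,:\,\varphi_d(i)=j}f_{d,i}(x_i)\qquad\mbox{for }1\le j\le M\,.\]
We use $\Oh{K(n+ML)}$ cells and $\Oh{L+\log(KnM)}$ bits of memory, plus the memory needed to evaluate one map $\varphi_d$ and to evaluate one function $f_{d,i}$ in a single scan of its argument.
\end{lemma}

\begin{proof}
We add empty maps until $K$ is a power of 2. With $\Oh1$ passes we can copy the first stream to the second and append the copy to the first; repeating this $\log K$ times gives $K$ copies of the input. While reading the $d$th copy, we write on the second stream the vector whose $j$th entry is the sum of $f_{d,i}(x_i)$ over $\varphi_d(i)=j$. One accumulator suffices because $\varphi_d$ is non-decreasing. With $\Oh1$ passes we can then move half the vectors to the other stream and add them to the remaining half. Repeating this $\log K$ times leaves $y_1,\ldots,y_M$. \qed
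\end{proof}

We therefore want an expander whose edges form a few order-preserving maps. We use the following theorem, which is also stated in this form and generalized in~\cite[Section 1.3.3]{BIS17}.

\begin{theorem}[Bourgain and Yehudayoff, 2013] \label{thm:BY}
There are a constant $\kappa>0$ and a finite set of M\"obius maps with rational coefficients, each increasing on the part of $[0,1]$ that it maps into $[0,1]$, with the following property. If $U\subseteq[0,1]$ has measure $\mu\le1/2$, then the images of $U$ cover a subset of $[0,1]$ of measure at least $(1+\kappa)\mu$.
\end{theorem}

\begin{corollary} \label{cor:expander}
For any $M$ and $\lambda\ge2$, there is a list of $\lambda^{\mathcal O(1)}$ increasing partial maps on $\{1,\ldots,M\}$, closed under inverses and computable with $\Oh{\log(\lambda M)}$ bits of memory, with the following property. Let $\Gamma(A)$ be the union of the images of $A$. For any set $T$, if $J$ is the complement of $\Gamma(T)$, then
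\[|\Gamma(T)|\ge\lambda|T|\qquad\mbox{or}\qquad|\Gamma(J)|\ge\lambda|J|\,.\]
\end{corollary}

\begin{proof}
Let $I_i=((i-1)/M,i/M)$. For each map $g$ in Theorem~\ref{thm:BY}, pair $i$ with $j$ if $g(I_i)$ meets $I_j$; we can test this with $\Oh{\log M}$ bits. The derivative of $g$ is bounded above and below by positive constants on the relevant part of $[0,1]$, so each index has $\Oh1$ partners. Classifying the pairs by the rank of $j$ among $i$'s partners and the rank of $i$ among $j$'s partners splits them into $\Oh1$ increasing partial maps. Adding the inverses and the identity gives an undirected graph in which the neighborhood of any set of at most $M/2$ vertices is larger by a factor of at least $1+\kappa$.

Let $\rho=\lceil\log_{1+\kappa}\lambda\rceil$ and list all compositions of $2\rho$ of these maps, so $\Gamma(A)$ is the ball of radius $2\rho$ around $A$. The balls of radius $\rho$ around $T$ and $J$ are disjoint. One of them therefore has at most $M/2$ vertices, and so grew by a factor of at least $1+\kappa$ at each of its $\rho$ steps. \qed
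\end{proof}

We also need to say where in a string its information lies, relative to an arbitrary set $S$.

\begin{lemma} \label{lem:weights}
Let $S$ contain at most $2^h$ strings, each consisting of $M$ blocks of $b$ bits, with $h\le Mb$, and let $W\ge b+\log M$. We can give the blocks of each $x\in S$ weights $w_1(x),\ldots,w_M(x)\in[0,W]$ that sum to $h$, such that the following holds. For any string $s$, set $A$ of block indices and number $\omega$, at most $3\cdot2^{h-\omega}$ strings $x\in S$ agree with $s$ on $A$ and have $\sum_{i\in A}w_i(x)\ge\omega$.
\end{lemma}

\begin{proof}
Let $X$ be uniform on $S$ and let
\[v_i(x)=\min\left(W,\;-\log\Pr[X_i=x_i\mid X_1\cdots X_{i-1}=x_1\cdots x_{i-1}]\right)\,.\]
These numbers sum to at most $\log|S|\le h$. Since $MW\ge h$, we can increase them to weights $w_i(x)\le W$ that sum to exactly $h$.

Notice $v_i(x)$ depends only on the first $i$ blocks of $x$. If we fix the first $i-1$, then the sum of $2^{-v_i(x)}$ over the possible values of $x_i$ is at most $1+2^{b-W}\le1+1/M$. Summing over the blocks from last to first gives
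\[\sum_{x\in S\,:\,x\text{ agrees with }s\text{ on }A}\ \ \prod_{i\notin A}2^{-v_i(x)}\le(1+1/M)^M<3\,.\]
Each string we are counting contributes at least $2^{\omega-h}$ to this sum. \qed
\end{proof}

A check is wasted if the blocks it reads carry no weight. Our idea is to use random shifts to make wasted checks exponentially rare, and the expander to ensure that any large set of checks reads more weight than it could itself store.

\begin{theorem} \label{thm:blind}
Let $16\log n\le r\le h\le n$ and $1/n^2\le\delta\le1/3$. With two streams and public coins, we can compute an $(h,r,\delta)$-blind encoding using $\Oh{\log n}$ bits of memory and
\[\Oh{\log\frac{2n}{h}+\log\log\frac{h}{r\delta}}\]
passes.
\end{theorem}

\begin{proof}
Let $L=\lceil\log n\rceil+1$. For later use, we note that the proof works for any integer $L$ with $\log n+1\le L\le r/8$, using $\Oh L$ bits of memory. Let
\[M=\left\lfloor\frac{h+r}{L}\right\rfloor,\quad b=\left\lceil\frac nM\right\rceil,\quad W=b+L,\quad\lambda=\left\lceil\frac bL\right\rceil+9,\quad\theta=\frac r{2L},\quad D=\left\lceil\frac{16W}{L}\ln\frac{2M}{\theta\delta}\right\rceil.\]
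Then $h+r-L\le ML\le h+r\le2h$ and $M\le2^{L-1}$. We pad all strings with 0s and break them into $M$ blocks of $b$ bits, indexed modulo $M$.

We set $a_0=0$ and choose shifts $a_1,\ldots,a_D$ independently and uniformly modulo $M$. For each $0\le d\le D$, each map $\varphi$ from Corollary~\ref{cor:expander} and each $i$ such that $\varphi(i-a_d)$ is defined, we multiply the $i$th block by a fresh, uniformly random $L\times b$ matrix over $\mathrm{GF}(2)$ and add the product to check $\varphi(i-a_d)$. Thus, check $j$ reads the blocks $u+a_d$ with $u\in\Gamma(\{j\})$ and $0\le d\le D$. We output the $M$ checks, padded to $h+r$ bits.

Each map $i\mapsto\varphi(i-a_d)$ is the union of two increasing partial maps, and we can multiply a block by a matrix in one scan. Therefore, Lemma~\ref{lem:sums} applies with $K=2(D+1)\lambda^{\mathcal O(1)}$. Since $\lambda$ and $W/L$ are $\Oh{n/h}$ and $M/\theta\le4h/r$, the memory and passes are as claimed.

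Now fix $S$ and $s\in S$, and take the weights from Lemma~\ref{lem:weights}. Call an index $u$ \emph{light} for $x$ if $\sum_{d=1}^Dw_{u+a_d}(x)<DL/4$, and call $x$ \emph{balanced} if at most $\theta$ indices are light for it. The decoder returns any balanced string in $S$ that has the given checks.

For each $u$, the sum $\sum_{d=1}^Dw_{u+a_d}(s)$ has independent terms in $[0,W]$ and mean $Dh/M\ge DL/2$. By a Chernoff bound, $u$ is light for $s$ with probability at most $e^{-DL/(16W)}\le\theta\delta/(2M)$. By Markov's inequality, $s$ is balanced with probability at least $1-\delta/2$.

It remains to fix the shifts and bound the probability, over the matrices, that a balanced string $x\ne s$ in $S$ has the same checks as $s$. Let $T$ be the set of blocks in which $x$ and $s$ differ, and let $J$ be the set of checks that read no block in $T$. Then $x$ and $s$ have the same checks with probability exactly $2^{-(M-|J|)L}$. Moreover, $J$ is the complement of $\Gamma(T')$, where $T'=\bigcup_{d=0}^D(T-a_d)\supseteq T$. By Corollary~\ref{cor:expander}, $x$ falls into at least one of the following three cases.

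\emph{Case 1: $M-|J|\ge\lambda|T|$.} At most $(M2^b)^j$ strings differ from $s$ in exactly $j$ blocks, and $\lambda L\ge b+9L$, so the total probability for this case is at most
\[\sum_{j\ge1}\left(M2^{b-\lambda L}\right)^j\le2\cdot2^{-8L}\,.\]

\emph{Case 2: $|J|\le\theta$.} Since $|S|\le2^h$, the total probability for this case is at most
\[2^{h-(M-\theta)L}\le2^{L-r/2}\le2^{-3L}\,.\]

\emph{Case 3: $|J|>\theta$ and $|\Gamma(J)|\ge9|J|$.} Let $A_J$ be the set of blocks read by the checks in $J$, so $x$ agrees with $s$ on $A_J$. Since $A_J$ contains $\Gamma(J)+a_d$ for every $d$, and at least $8|J|$ indices in $\Gamma(J)$ are not light for $x$,
\[\sum_{i\in A_J}w_i(x)\ge\frac1D\sum_{u\in\Gamma(J)}\sum_{d=1}^Dw_{u+a_d}(x)\ge2|J|L\,.\]
By Lemma~\ref{lem:weights}, each set $J$ arises in this case for at most $3\cdot2^{h-2|J|L}$ strings. The total probability for this case is thus at most
\[\sum_{j\ge1}M^j\cdot3\cdot2^{h-2jL}\cdot2^{-(M-j)L}=3\cdot2^{h-ML}\sum_{j\ge1}\left(M/2^L\right)^j\le3\cdot2^{-7L}\,.\]

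The three bounds sum to less than $2^{-2L}\le\delta/4$. \qed
\end{proof}

Notice the movements of the heads do not depend on $s$, and the encoder never compares two of its substrings. When $h/n$, $r/n$ and $\delta$ are constant, the streams have linear length. When $h$ is very small it is better to use ordinary hashing: by Lemma~\ref{lem:sums} we can compute $h+r$ random parities of $s$ with $\Oh{\log h}$ passes, and they distinguish $s$ from the rest of $S$ with probability at least $1-2^{-r}$.

The matrices in Theorem~\ref{thm:blind} are too large to include in the output. If the redundancy is not too small, however, then we can do without them, using the following result~\cite[Theorem 2.1 in the arXiv version]{BZ23}.

\begin{theorem}[Bauwens and Zimand, 2023] \label{thm:BZ}
There is a polynomial-time, private-coin algorithm $F$ that, given $L$, $\gamma>0$ and a string $z$, outputs $L+\Oh{\log L\cdot\log(|z|/\gamma)}$ bits with the following property. For any list of at most $2^L$ strings that includes $z$, we can recover $z$ from the list and $F(z)$ with probability at least $1-\gamma$.
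\end{theorem}

\begin{corollary} \label{cor:private}
If $r\ge n/\log^{\mathcal O(1)}n$ and $\delta\ge1/n$, then Theorem~\ref{thm:blind} holds with private coins and $\log^{\mathcal O(1)}n$ bits of memory.
\end{corollary}

\begin{proof}
Suppose $r\ge n/\log^cn$, and consider the encoder above with redundancy $\lfloor r/2\rfloor$, error $\delta/2$ and $L=\lceil\log^{c+3}n\rceil$. Then $b$, $\lambda$ and $D$ are polylogarithmic, and so is the length of the tuple $z_j(s)$ of blocks read by check $j$. We compute these tuples with Lemma~\ref{lem:sums}, giving each pair $(d,\varphi)$ its own slot. We output the shifts and $F(z_1(s)),\ldots,F(z_M(s))$, using $\gamma=1/n^3$ and independent coins. This takes $ML+\Oh{M\log^2n+D\log n}=ML+o(r)\le h+r$ bits.

To decode, first suppose the decoder knows the matrices, and replace the checks by the corresponding values of $F$ one at a time. Suppose we have a decoder for the message in which the first $j-1$ checks have been replaced. When the $j$th is also replaced, we run that decoder with all $2^L$ values for the $j$th check and list $z_j(x)$ for each answer $x$. The list is independent of the coins used for $F(z_j(s))$, and includes $z_j(s)$ whenever the old decoder would have succeeded. We recover $z_j(s)$ from the list, compute the true $j$th check and run the old decoder. Each replacement adds at most $\gamma$ to the error, and $M\gamma\le\delta/2$. The final message does not depend on the matrices, so the decoder can choose them itself. \qed
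\end{proof}

\begin{open}
When $h/n$ and $\delta$ are constant, can a uniform private-coin blind encoder achieve polylogarithmic redundancy with polylogarithmic memory and $\Oh{\log\log n}$ passes over $\Oh1$ streams?
\end{open}

\section{Lower bounds for blind compression} \label{sec:lower}

Gagie's lower bounds rest on a lemma saying that a substring can be recovered from what a one-stream machine outputs while over it, together with a few memory configurations. That lemma assumes the compression is lossless, but its proof adapts to give a counting version that allows errors. Assign each step of a one-stream machine to the cell crossed in that step or, if there is none, to the cell crossed most recently. A \emph{visit} to an interval of cells is a maximal run of steps assigned to cells in it.

\begin{lemma} \label{lem:visits}
Fix a one-stream encoder, a decoder, all their coins, and the input outside an interval. For any $v\le n$, at most $2^{v+\mathcal O(mp)}$ ways of filling the interval cause the encoder to output at most $v$ bits during its visits to the interval and the decoder to succeed.
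\end{lemma}

\begin{proof}
The head reverses between any two visits, so there are at most $p$ of them. For each visit we record its output, the length of that output, and the memory and the side on which the head leaves when the visit ends. From these $v+\Oh{mp}$ bits we can simulate the rest of the computation, obtain the whole output and decode it. \qed
\end{proof}

\begin{theorem} \label{thm:one}
Let $h\le n/2$ and $r\le h/16$. With one stream, an $(h,r,1/3)$-blind encoder must have $mp=\Omega(h)$, even with public coins.
\end{theorem}

\begin{proof}
Choose $s$ uniformly and consider two disjoint intervals of length $h$. For one of them, with probability at least $1/2$, the encoder outputs at most $17h/32$ bits during its visits. Let $S$ consist of the strings that agree with $s$ outside that interval. The decoder for $S$ succeeds with probability at least $2/3$, so Lemma~\ref{lem:visits} gives $1/6\le2^{17h/32+\mathcal O(mp)-h}$. \qed
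\end{proof}

With more streams, what remains true is that each output bit depends on only a few blocks, once we know a short summary of the computation. The next lemma is a version, for machines with long outputs, of the skeleton arguments of Grohe, Hernich and Schweikardt~\cite{GS05,GHS09}; see also~\cite{BJR07,BH12}.

\begin{lemma} \label{lem:trace}
Consider a deterministic machine whose input consists of $N$ blocks of fixed length followed by a fixed suffix, and let $\Delta=(2t+1)^p$. We can assign to each input a \emph{trace} of $\Oh{N\Delta^2m}$ bits such that, for each output position $j$, the trace determines a set $P_j$ of at most $\Delta$ blocks, and the trace and the contents of those blocks determine the $j$th output bit.
\end{lemma}

\begin{proof}
Divide the computation into at most $p$ \emph{phases} in which no head reverses. Call a cell used if it held input or has been crossed. Within a phase, a run of more than $2^m$ steps that cross no used cell would repeat a memory configuration and continue forever. Since no cell is crossed twice in a phase, each phase multiplies the number of used cells by $2^{\mathcal O(m)}$ at most, and the computation has at most $n2^{\mathcal O(pm)}$ steps.

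We place \emph{cuts} between cells, initially at the ends of the blocks and at the heads' starting positions. The cuts divide the streams into \emph{segments}. We divide each phase into \emph{episodes}, ending an episode when a head arrives at a cut that existed at the start of the phase, or when the phase ends. After each episode we add cuts at all the heads' positions. A phase that starts with $c$ cuts has at most $c+1$ episodes and ends with at most $(2t+1)c$ cuts, so there are $\Oh{N\Delta}$ episodes in all.

The trace lists, for each episode, its phase and the memory, head positions, step count and output length at its beginning and end. This takes $\Oh{N\Delta pm}\subseteq\Oh{N\Delta^2m}$ bits, and it determines all the cuts.

We claim that, at the start of phase $i$, each segment's contents are determined by the trace and at most $t^{i-1}$ blocks, which the trace specifies. This is clear for $i=1$. During an episode of phase $i$, each head stays in one of the segments that existed at the start of the phase, and reads only cells not yet changed in the phase. Therefore, we can simulate the episode from the trace and at most $t^i$ blocks. Each new segment is either crossed completely in one episode or is an unchanged part of an old segment, which proves the claim for $i+1$. Finally, the trace tells us in which episode the $j$th bit is output, and that episode depends on at most $t^p\le\Delta$ blocks. \qed
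\end{proof}

We now hide the unknown information in a random set of blocks. An output bit that depends on none of them is wasted, and the encoder cannot tell which bits these are. This is the idea behind Gallager's bound on the density of parity-check codes~\cite{Gal63}, which Montanari and Mossel~\cite{MM08} studied for nonlinear compression. Here we must also allow for dependencies that vary with the input, and for blocks that influence much of the output.

\begin{theorem} \label{thm:lower}
Let $h\le n/2$, $1\le r\le h/16$ and $\log n\le m\le\sqrt h$. With $\Oh1$ streams and $m$ bits of memory, an $(h,r,1/3)$-blind encoder must make
\[\Omega\left(\log\min\left(h,\frac nh\right)+\log\log\frac hr\right)\]
passes, even with public coins.
\end{theorem}

\begin{proof}
Notice $h\ge\log^2n$ is large. Let $\Delta=(2t+1)^p$. If $\Delta>h^{1/64}$ then $p=\Omega(\log h)$ and we are done, so assume otherwise. Let
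\[G=\lceil h^{1/4}\rceil,\quad B=\min\left(\lfloor n/h\rfloor,\lceil h^{1/32}\rceil\right)\ge2,\quad N=GB,\quad b=\left\lfloor\frac h{G+4\sqrt G}\right\rfloor.\]
Since $Nb\le n$, we can let $s$ consist of $N$ uniformly random blocks of $b$ bits, followed by 0s. Independently, we put each block in a set $T$ with probability $1/B$. Let $S$ consist of the $2^{b|T|}$ strings that agree with $s$ outside the blocks in $T$.

Call $T$ \emph{typical} if $|T|$ is within $4\sqrt G$ of $G$, in which case $h-\Oh{h^{7/8}}\le b|T|\le h$. By Chebyshev's inequality, this happens with probability at least $15/16$. Thus, with probability at least $5/8$, $T$ is typical and the decoder for $S$ recovers $s$.

First fix $s$ and the coins, and hence the trace and the sets $P_j$ from Lemma~\ref{lem:trace}, leaving $T$ random. Let $Y=h+r$, $q=(1-1/B)^\Delta\ge4^{-\Delta/B}$ and $\eta=q/(64\Delta)$. Call a block \emph{heavy} if it belongs to $P_j$ for more than $\eta Y$ positions $j$; there are at most $\Delta/\eta=64\Delta^2/q$ heavy blocks. Call position $j$ \emph{idle} if every block in $P_j\cap T$ is heavy.

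The number of idle positions has mean $\mu\ge qY$. Whether $j$ is idle depends only on the non-heavy blocks in $P_j$, and those blocks belong to at most $\Delta\eta Y$ of the sets, so the variance is at most $\Delta\eta Y\mu$. By Chebyshev's inequality, fewer than $\mu/2$ positions are idle with probability at most $4\Delta\eta/q=1/16$. Therefore, with overall probability at least $9/16$, $T$ is typical, the decoder succeeds and at least $qh/2$ positions are idle.

Now instead fix the coins, $T$ and the blocks outside $T$, in such a way that this event holds for more than half the strings in $S$. We can describe each of those strings by its trace, its heavy blocks and its output bits in non-idle positions. Indeed, the trace tells us which blocks are heavy and which positions are idle; we can compute the bits in the idle positions by Lemma~\ref{lem:trace}; and we can then run the decoder. Counting descriptions,
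\[h-\Oh{h^{7/8}}\le\Oh{N\Delta^2m}+\frac{64\Delta^2b}{q}+h+r-\frac{qh}2\,.\]
Since $N\Delta^2m=\Oh{h^{13/16}}$ and $\Delta^2b\le h^{25/32}$, we have
\[\frac q2\le\frac rh+\Oh{h^{-1/8}}+\Oh{h^{-7/32}/q}\,.\]
If $q>h^{-1/10}$ then the last two terms are $o(q)$. It follows that $q\le\max(4r/h,\,h^{-1/10})$ and so, since $16\le h/r\le h$,
\[\frac{2\Delta}B\ge\log\frac1q\ge\frac1{10}\log\frac hr\,.\]
Thus $p\log(2t+1)\ge\log B+\log\log(h/r)-\log20$. Since $p\ge1$ and $\log B=\Omega(\log\min(h,n/h))$, the theorem follows. \qed
\end{proof}

Combining Theorem~\ref{thm:lower} with Theorem~\ref{thm:blind} and the remark after it about ordinary hashing, we see that a third stream, or any constant number of extra streams, can save at most a constant factor in the passes.

\begin{corollary} \label{cor:tight}
There is a constant $c$ such that the following holds for $h\le n/2$, $16\log n\le r\le h/16$ and $c\log n\le m\le\sqrt h$. With public coins, $m$ bits of memory and any constant number $t\ge2$ of streams, the number of passes needed for $(h,r,1/3)$-blind compression is
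\[\Theta\left(\log\min\left(h,\frac nh\right)+\log\log\frac hr\right)\,.\]
\end{corollary}

\section{Empirical entropy} \label{sec:entropy}

Now let $s$ be a string of $n$ characters over an alphabet of fixed size $\sigma\ge2$. For a $k$-tuple $w$ and a character $a$, let $n_{wa}$ be the number of occurrences of $wa$ in $s$ and let $n_w=\sum_an_{wa}$. The $k$th-order empirical entropy of $s$ is given by
\[nH_k(s)=\sum_{w,a}n_{wa}\log\frac{n_w}{n_{wa}}\,.\]
This is the smallest self-information any $k$th-order Markov model assigns to the last $n-k$ characters of $s$, and it does not increase with $k$. Gagie~\cite{Gag12} showed that, with polylogarithmic memory and passes over one stream, lossless compression can approach $nH_k(s)$ only when the number $\sigma^k$ of contexts is polylogarithmic. We show that, with a second stream and a small probability of error, constantly many passes can handle a nearly linear number of contexts.

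Our encoder sends a sample from which the decoder learns a model. The decoder then identifies each short block of $s$ from just as many hash symbols as that block's probability requires, as in interactive compression (see, e.g.,~\cite{BR14}). The encoder does not know which blocks need which symbols, but it can estimate how many do, and it sends checks of an erasure code instead of the symbols themselves. Irmak, Mihaylov and Suel~\cite{IMS05} used erasure codes in a similar way to remove interaction from file synchronization, and Alon and Luby~\cite{AL96} used expanders to build nearly optimal erasure codes.

\begin{theorem} \label{thm:entropy}
Fix $\sigma$ and $0<\epsilon\le1/2$. With two streams, private coins, $\log^{\mathcal O(1)}n$ bits of memory and $\Oh{\log(1/\epsilon)}$ passes, we can encode any string $s$ such that, with probability at least $1-1/n$,
\begin{itemize}
\item the encoding takes at most $nH_k(s)+\epsilon n$ bits, simultaneously for all $k$ with $\sigma^k\le n/\log^6n$;
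\item a deterministic polynomial-time decoder recovers $s$.
\end{itemize}
The constant in the number of passes depends on $\sigma$, and the degree of the polynomial depends on $\sigma$ and $\epsilon$.
\end{theorem}

\begin{proof}
We need consider only the largest such $k$. Let $c=\lceil\log\sigma\rceil$, $f=\lceil4\log n\rceil$ and $u=cfR^C$, where the integer $R=\Oh{c/\epsilon}$ and the absolute integer constant $C$ will be chosen below. Each of the following four steps fails with probability $\Oh{1/n^2}$.

\emph{The model.} In one pass we select each occurrence of a $(k+1)$-tuple independently with probability $\pi=1/\lceil\log^2n\rceil$, and write the selected tuples to the output and to the second stream. By a Chernoff bound this takes $\Oh{n/\log n}$ bits. Let $\hat n_{wa}$ and $\hat n_w$ be the counts in the sample and let $Q(a\mid w)=(\hat n_{wa}+1)/(\hat n_w+\sigma)$.

Again by Chernoff bounds, whenever $n_{wa}\ge\log^4n$, the counts $\hat n_{wa}$ and $\hat n_w$ are within a factor $1\pm\log^{-1/4}n$ of $\pi n_{wa}$ and $\pi n_w$, so $Q(a\mid w)\ge(1-o(1))n_{wa}/n_w$. The other tuples have at most $\sigma^{k+1}\log^4n=\Oh{n/\log^2n}$ occurrences in all, and always $Q(a\mid w)\ge1/(n+\sigma)$. Hence,
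\[\sum_{w,a}n_{wa}\log\frac1{Q(a\mid w)}\le nH_k(s)+o(n)\,.\]

We break $s$ into blocks $s_1,\ldots,s_N$ of $Ru/c$ characters, so each is represented by $Ru$ bits and $Nu\le cn/R$. We output any leftover characters as they are. Extend $Q$ to a distribution on possible blocks by making the first $k$ characters uniform. Define the \emph{level} of a possible block $x$ to be $\min(R,\lceil-\log Q(x)/u\rceil)\ge1$. For $1\le j\le R$, at most $2^{ju}$ possible blocks have level at most $j$. For $0\le j\le R$, let $e_j$ be the number of indices $i$ such that $s_i$ has level at least $j$. Then $\sum_je_j$ is $N$ plus the sum of the levels and, since $k\log\sigma\le u$,
\begin{equation} \label{eq:levels}
u\sum_{j=0}^Re_j\le nH_k(s)+o(n)+3Nu\,.
\end{equation}

\emph{The estimates.} With one pass we read $\Oh{R^2\log n}$ randomly chosen blocks into memory. With one pass over the second stream we collect the counts needed to compute their levels exactly. By Hoeffding's inequality, we obtain integers $\hat e_j\le N$ with $e_j\le\hat e_j\le e_j+N/R$ for all $j$, and we output them.

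\emph{The hash symbols.} We choose, store and output a uniformly random $\mathrm{GF}(2)$-linear map that takes a block $x$ to symbols $g_0(x),\ldots,g_R(x)$ of $u$ bits each. By a union bound, with probability at least $1-NR2^{-u}$ the following holds for all $i$ and all $1\le j\le R$: no possible block $x\ne s_i$ of level at most $j$ agrees with $s_i$ on $g_0,\ldots,g_j$.

\emph{The checks.} We view symbols as vectors over $\mathrm{GF}(2^f)$. For each $0\le j\le R$ we compute $M_j=\hat e_j+\lceil N/R\rceil\le2N$ checks, using Corollary~\ref{cor:expander} with $M=M_j$ and $\lambda=2R$. For each map $\varphi$ and each $i$, we choose and output a uniformly random field element, multiply $g_j(s_i)$ by it, and add the product to check $\varphi(\lceil iM_j/N\rceil)$ if that is defined. Concatenating the checks for all $j$, this is one application of Lemma~\ref{lem:sums} with $R^{\mathcal O(1)}$ maps, so it takes $\Oh{\log R}$ passes. We output the checks. The field elements take $R^{\mathcal O(1)}Nf$ bits, which is at most $Nu$ for a suitable $C$.

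We claim the checks for $j$ determine the symbols $g_j(s_i)$ of the $e_j$ blocks of level at least $j$, given those of the other blocks. Let $I$ be any subset of the $e_j$ indices and let $T=\{\lceil iM_j/N\rceil:i\in I\}$, so $|I|\le R|T|$. By Corollary~\ref{cor:expander}, either $|\Gamma(T)|\ge2R|T|\ge|I|$, or the complement of $\Gamma(T)$ has size at most $M_j/(2R)\le N/R$, in which case $|\Gamma(T)|\ge\hat e_j\ge|I|$. By Hall's Theorem, we can match the unknown symbols to distinct checks that involve them. Different entries of the linear system involve different random field elements, so some $e_j\times e_j$ minor is a nonzero polynomial in those elements, of degree at most $N$. The levels do not depend on those elements so, by the Schwartz-Zippel Lemma, the minor vanishes with probability at most $N/2^f$. This proves the claim.

The decoder works in rounds $j=0,\ldots,R$, and at the start of round $j$ it knows exactly the blocks of level less than $j$. It computes $g_j$ for them and finds $g_j$ for the others by Gaussian elimination. For each unknown block, it then looks for a possible block of level at most $j$ with the same symbols $g_0,\ldots,g_j$. It finds the right one if the block has level $j$, and none otherwise. There are at most $2^{Ru}=n^{\mathcal O(cR^{C+1})}$ possible blocks, so this takes polynomial time.

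By~(\ref{eq:levels}), the checks take $u\sum_jM_j\le nH_k(s)+o(n)+\Oh{Nu}$ bits, and the rest of the output takes at most $Nu+o(n)$ bits. Since $Nu\le cn/R$, we can choose $R=\Oh{c/\epsilon}$ such that the total is at most $nH_k(s)+\epsilon n$. \qed
\end{proof}

Theorem~\ref{thm:entropy} departs from Gagie's one-stream lower bound in two ways, by adding a stream and by allowing errors, so we should check that the second stream is really needed. His hard inputs are periodic, and a randomized encoder can recognize such strings by their fingerprints. We therefore add a little noise, which a machine with one stream cannot locate.

\begin{theorem} \label{thm:entropy lower}
Fix $\epsilon>0$ and $0\le\delta<1$, and let $k=\lfloor(\log n)/2\rfloor$. Suppose an encoder uses one stream, public coins and $mp=\log^{\mathcal O(1)}n$, and a decoder recovers every binary string $s$ with $H_k(s)\le\epsilon$ with probability at least $1-\delta$. Then the encoding of some such string has expected length at least $(1-\delta-o(1))n$.
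\end{theorem}

\begin{proof}
Let $\ell=\lceil mp\log n\rceil$ and choose a constant $0<\alpha\le1/8$ such that the binary entropy of $4\alpha$ is at most $\epsilon$. Let $v$ be a uniformly random string of $\ell$ words of $\ell$ bits each. We form $s$ by repeating $v$ up to length $n$ and then, independently with probability $\alpha$, replacing each word of each complete copy by a fresh random word.

Any two of the $\ell^2$ cyclic $k$-tuples of $v$ are equal with probability $2^{-k}$, so with probability $1-o(1)$ they are all distinct and at most $2\alpha n/\ell$ words are replaced. In that case, predicting that each $k$-tuple is followed by its cyclic successor in $v$ makes at most $\ell+k\le2\ell$ mistakes per replaced word, so at most $4\alpha n$ in all, and $H_k(s)\le\epsilon$.

Consider one complete copy. Let $X$ be its contents in $s$ and let $Z_i$ indicate whether its $i$th word was replaced. Let $E_i$ indicate whether the encoder outputs at most $\ell-\ell/\sqrt{\log n}$ bits during its visits to that word. Given $Z_i=1$, the word is uniform and independent of the rest of $s$ so, by Lemma~\ref{lem:visits}, the probability that $E_i=1$ and the decoder succeeds is at most $2^{\mathcal O(mp)-\ell/\sqrt{\log n}}=o(1)$. Since $\alpha$ is constant, the decoder fails with probability at most $\delta+o(1)$ given $Z_i=1$. Hence,
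\[\Pr[E_i=1\mid Z_i=1]\le\delta+o(1)\,.\]

Let $\Pi$ list the memory and the side from which the head enters at the start of each visit to the copy, which takes $\Oh{mp}$ bits. The coins, $X$ and $\Pi$ determine every $E_i$. Moreover, $X$ is uniform whichever words were replaced, so $X$ and the coins are independent of $Z_1,\ldots,Z_\ell$. Since the $Z_i$ are independent of each other, their mutual informations with the $E_i$ satisfy
\[\sum_{i=1}^\ell I(Z_i;E_i)\le I(Z_1,\ldots,Z_\ell\,;\,\mbox{coins},X,\Pi)=\Oh{mp}=o(\ell)\,.\]
By Pinsker's inequality, $I(Z_i;E_i)\ge2\alpha\left(\Pr[E_i=1\mid Z_i=1]-\Pr[E_i=1]\right)^2$. Therefore, the average over $i$ of $\Pr[E_i=1]$ is also at most $\delta+o(1)$.

Summing over the copies, the minimum of $n$ and the output length has expectation at least $(1-\delta-o(1))n$. This remains true when we condition on $H_k(s)\le\epsilon$, which has probability $1-o(1)$, so it holds for some particular such string. \qed
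\end{proof}

Thus, for these strings and with polylogarithmic memory, polylogarithmically many passes over one stream give almost no compression when the error is small, while constantly many passes over two streams come within $\epsilon n$ bits of the entropy. Theorem~\ref{thm:lower} concerns encoders that work for every set $S$, so it does not show that the dependence on $\epsilon$ in Theorem~\ref{thm:entropy} is optimal.

\begin{open}
With $\Oh1$ streams and polylogarithmic memory, are $\Omega(\log(1/\epsilon))$ passes necessary for the bound in Theorem~\ref{thm:entropy}?
\end{open}

\end{document}
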